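# Limit Quantal Equilibria of Zero-sum Sequential Games: Iterated-logarithm Rates and Tarski's Exponential Function Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way of selecting a Nash equilibrium refinement is to regularize a game and let the regularization weight $1/\lambda$ vanish. Bernasconi, Marchesi and Trovò left open how fast logit quantal equilibria approach their limit. In zero-sum matrix games we prove the rate $O(\ln\lambda/\lambda)$, with a game-dependent constant, and show that it is attained.

Sequential games behave very differently. For every $k$, we build a two-player zero-sum game with perfect recall and $O(k)$ nodes whose agent logit equilibria approach their unique limit, in behavioral strategies, at rate $1/\ln\ln\cdots\ln\lambda$ with $k$ logarithms. This number of logarithms is optimal up to a constant factor. Any number of logarithms also occurs for the regularized-perturbed equilibria of Bernasconi et al., however fast the regularization vanishes relative to the trembles.

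Our main result concerns the limit itself. In two-player zero-sum games with rational data and a unique limit, approximating the limit of agent logit equilibria within $1/5$ is Turing equivalent to deciding the first-order theory of the real exponential field. No unconditional algorithm is known for that problem, although a perfect equilibrium of the same games can be found in polynomial time.

## 1 Introduction

A *Nash equilibrium* (NE) of a two-player zero-sum sequential game says little about how to play after a mistake. Refinements such as the *sequential equilibrium* and the *extensive-form perfect equilibrium* (EFPE) fill this gap. Linear programming finds them in polynomial time [Miltersen and Sørensen, 2010; Farina and Gatti, 2017], but large games call for iterative methods.

Many such methods follow the equilibria of a regularized game while a precision parameter $\lambda$ grows. The classical example is the *agent logit equilibrium* of McKelvey and Palfrey [1998], whose limit points are sequential equilibria. Bernasconi et al. [2022] combine regularization with trembles of size $\epsilon$ to reach an EFPE. They bound the Nash gap of their iterates, but their convergence in distance is only asymptotic. As the obstacle, they name the open problem of convergence rates to limit quantal equilibria.

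Distance matters here because the Nash gap ignores much of the off-path behavior that a refinement is meant to fix. We therefore ask how large $\lambda$ must be before the selected strategy becomes visible, and whether that strategy can be computed by any means.

In this paper, we answer both questions for two-player zero-sum games. Write $\ln_k$ for the $k$-fold logarithm.

- In matrix games, the worst-case rate is $\Theta(\ln\lambda/\lambda)$ (Theorem 1).
- In sequential games with $O(k)$ nodes, agent logit equilibria can converge at rate $1/\ln_k\lambda$. Constant accuracy can require $\lambda$ to exceed a tower of $k$ exponentials (Theorem 2). A number of logarithms linear in the game size always suffices for the equilibrium nearest to the limit (Theorem 3).
- The sequence of Bernasconi et al. can approach its limit EFPE at rate $1/\ln_k(1/\epsilon)$, uniformly over $\lambda\ge\epsilon^{-d}$ for a game-dependent $d$ (Theorem 4).
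- Approximating the limit of agent logit equilibria is Turing equivalent to Tarski's exponential function problem, even when the limit is unique (Theorem 5).

All distances are between behavioral strategies and are taken to the selected limit. Our lower bounds for zero-sum sequential games arise off the equilibrium path, in games with exact payoff ties. They do not bound the sequence-form distance to the set of all EFPEs.

The core ingredient is a way of making a zero-sum game compute. This is delicate because payoff interactions are antisymmetric: when one decision affects another through payoffs, the second pushes back. We remove the reaction by placing decisions after mistakes of increasing rarity. That device only yields acyclic computations. To close loops, we let a decision alter the opponent's *beliefs* at no cost, which changes the opponent's effective precision.

## 2 Related Works

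Logit equilibria and their limits are due to McKelvey and Palfrey [1995; 1998]. Turocy [2010] traces them to compute sequential equilibria, and Sokota et al. [2023] connect them to reinforcement learning. For fixed $\lambda$, Cen et al. [2021] obtain linear convergence in zero-sum matrix games. Ren et al. [2025] give another method with decreasing trembles and asymptotic guarantees.

Vanishing entropy penalties are well understood in linear programming [Cominetti and San Martín, 1994; Weed, 2018]. That they select the maximum-entropy NE of a zero-sum matrix game is known; see Leal [2026] for a discussion. Theorem 1 supplies the rate.

Goldberg et al. [2013] prove that several homotopy-based selections are PSPACE-complete in general-sum games. Etessami and Yannakakis [2010] show that approaching an exact NE of a three-player game is as hard as testing the sign of an arithmetic circuit. Those problems are decidable, and the games are not two-player zero-sum.

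Encoding arithmetic with two-action gadgets goes back to Daskalakis et al. [2009], and our logarithm gadget mimics the logarithmic amplifier of analog electronics. The results on real exponentiation that we use are due to Wilkie [1996], Macintyre and Wilkie [1996], and Gabrielov [2003]. Enumerating nonsingular zeros by Newton certificates is also an idea of Macintyre and Wilkie.

## 3 Preliminaries

### 3.1 Extensive-form Games

An *extensive-form game* (EFG) is a finite game tree with perfect recall and positive chance probabilities. A behavioral profile $b$ gives a probability $b(I,a)$ to each of the $n_I$ actions at each information set (infoset) $I$. Distances between profiles are in the sup norm. An EFPE is a limit point, as $\epsilon\to0$, of NEs of the game in which every action must have probability at least $\epsilon$. We do not normalize payoffs, since rescaling them only rescales $\lambda$.

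We write $\sigma(x)=1/(1+e^{-x})$, $L=\ln\lambda$ and $\delta=\lambda^{-1/2}$. The notation $\tilde O$ hides powers of $L$. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=e^{\mathrm{tow}(k)}$.

### 3.2 Regularized Equilibria

**Definition 1.** A fully mixed profile $b$ is an *agent logit equilibrium* at precision $\lambda$ if $b(I,a)\propto\exp(\lambda\,u_b(a\mid I))$ at every infoset. Here $u_b(a\mid I)$ is the mover's expected payoff from $a$, conditional on reaching $I$. The nonempty set of these profiles is denoted $Q(\lambda)$.

A *limit quantal equilibrium* (LQE) is a limit of profiles $b_n\in Q(\lambda_n)$ with $\lambda_n\to\infty$. A game is *convergent* if it has exactly one LQE.

In a convergent game all branches of equilibria have the same limit, so our lower bounds do not depend on a choice of branch.

The *regularized-perturbed game* of Bernasconi et al. has payoff $x^\top Uy-d^\epsilon(x)/\lambda+d^\epsilon(y)/\lambda$ on sequence-form strategies, where
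$$d^\epsilon(x)=\sum_I\alpha_I\,x_I\sum_a(b(I,a)-\epsilon)\ln(b(I,a)-\epsilon).$$
Here $x_I$ is the player's own probability of playing to $I$. The weights $\alpha_I>0$ depend only on the tree and equal $2$ at a player's last infosets. The unique equilibrium $b_{\lambda,\epsilon}$ satisfies
$$b(I,\cdot)=\epsilon+(1-n_I\epsilon)\,\mathrm{softmax}(\lambda g_I/\alpha_I),$$
where $g_I$ lists the counterfactual values, including the player's later regularization terms.

### 3.3 The Real Exponential Field

Let $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$. Tarski asked whether its first-order theory $\mathrm{Th}(\mathbb R_{\exp})$ is decidable. The answer is positive under Schanuel's conjecture [Macintyre and Wilkie, 1996] and, to our knowledge, open otherwise; see Berarducci and Gallinaro [2026].

Let $R_n=\mathbb Z[x_1,\dots,x_n,e^{x_1},\dots,e^{x_n}]$. We use two unconditional results.

**Fact 1** [Wilkie, 1996].

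(a) Every set definable without parameters in $\mathbb R_{\exp}$ is a projection of the zero set of some $g\in R_n$.

(b) Every subset of $\mathbb R$ definable with parameters is a finite union of points and intervals.

(c) If $g\in R_n$ has a real zero, then some zero of $g$ is a nonsingular solution of a system $f_1=\dots=f_n=0$ with $f_i\in R_n$.

**Fact 2** [Macintyre and Wilkie, 1996]. $\mathrm{Th}(\mathbb R_{\exp})$ is axiomatized by a recursive set of sentences together with its true existential sentences. The latter can be taken of the form $\exists x\,g(x)=0$ with $g\in R_n$.

## 4 Computing with Logit Equilibria

In this section, we provide the constructions behind our lower bounds. All proofs are in the appendices.

### 4.1 Networks

**Definition 2.** A *network* is a finite set of nodes. Each node $v$ has a *center* $\pi_v\in\{0,1/2\}$ and an integer *multiplicity* $M_v\ge1$. It also has a *level* $h(v)$ and an *input level* $\rho(v)$, which are positive integers of opposite parity. There are two kinds of rational weights.

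- A *payoff weight* $c_{vu}$ can be nonzero only if $h(u)=\rho(v)$. In that case, either $h(v)>\rho(u)$, or $h(v)=\rho(u)$ and $c_{uv}=-c_{vu}$.
- A *thermal weight* $t_{vu}$ can be nonzero only if $h(u)=\rho(v)$ and $h(v)=\rho(u)$. For each $v$, we require $\sum_u(|t_{vu}|+|t_{uv}|)\le1/4$.

Given probabilities $p_v\in(0,1)$, put $\ell_v=\sigma^{-1}(p_v)$ and $w_v=\lambda(p_v-\pi_v)$. They form a *$\lambda$-state* if, for all $v$,
$$\Big(1+\sum_ut_{vu}\big(p_u-\tfrac12\big)\Big)(\ell_v+\ln M_v)=\sum_uc_{vu}w_u+e_v,\qquad|e_v|\le\lambda^{-7/4}.\tag{1}$$

We call $\sum_uc_{vu}w_u$ the *input* of $v$. A network is *plain* if all multiplicities are $1$ and all thermal weights are $0$. Estimates about a network are always uniform over its $\lambda$-states, for large $\lambda$.

**Lemma 1.** From a network one can construct a two-player zero-sum EFG with rational data in which each node $v$ has an infoset with one action "1" and $M_v$ identical actions "0". For large $\lambda$ and every $b\in Q(\lambda)$, the probabilities $p_v$ of the actions "1" form a $\lambda$-state. At every other infoset, a fixed action has probability at least $1-e^{-\lambda}$. For plain networks the construction takes polynomial time.

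In particular, the game is convergent whenever every $p_v$ has a limit.

### 4.2 Logarithms and Exponentials

A *signal at level $i$* is a rational linear combination of values $w_u$ with $\rho(u)<h(u)=i$. Given such a signal $s$, we may attach two kinds of gates at any level $j>i$ with $j-i$ odd.

- A *log gate* has a node $a$ with center $1/2$ and $(h,\rho)=(j,i)$, and a node $r$ with center $0$ and $(h,\rho)=(i,j)$. The input of $a$ is $s-w_r$, the input of $r$ is $w_a$, and the output is $w_a$.
- An *exp gate* has one node $v$ with center $0$, $(h,\rho)=(j,i)$ and input $s$. The output is $w_v$.

**Lemma 2.** The following hold with absolute constants.

(a) If $\lambda^{-1/4}\le s\le\lambda^{1/4}$, a log gate outputs $\ln s-L+O(\delta)$.

(b) If $s=0$, a log gate outputs $-\omega+O(\delta)$, where $\omega+\ln(4\omega)=2L$.

(c) If $s\le-L/2$, an exp gate outputs $e^{s+L}(1+O(\delta))$.

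By (a) and (b), a network can recover the logarithm of its own precision, because $(\ln(4\omega)-L)+\omega=L$.

Call a function of $\lambda$ *tame* if it is built from $L$ by finitely many rational linear combinations, exponentials and logarithms, subject to one condition. For some $C$ and all large $\lambda$, every exponential formed and every argument of a logarithm must lie in $[L^{-C},L^C]$.

Constants come from $\exp(0)=1$. Products need no further operation: write each factor as $x=e^x-(e^x-x)$, a difference of positive numbers, and multiply positive numbers by adding their logarithms.

**Lemma 3.** For every tame $f$ there is $i_0$ such that, for each $j>i_0$, some plain network has a level-$j$ signal equal to $f+\tilde O(\delta)$. The nodes in this signal have input level at most $i_0$, and all nodes satisfy $p_v=\pi_v+O(\delta)$. The network is computable in polynomial time from $j$ and a straight-line program for $f$.

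### 4.3 The Need of Feedback

Lemma 3 evaluates explicit expressions. To reach all of $\mathrm{Th}(\mathbb R_{\exp})$, we must also solve systems of equations that have no antisymmetric structure. Thermal weights make this possible. A node of large multiplicity is very sensitive to its effective precision, and we tune this sensitivity to cancel the restoring force of the entropy.

**Lemma 4.** Let $Y\in\mathbb Q^{N\times N}$, $\beta\in\mathbb Q^N$ and $\mathcal E\subseteq\{1,\dots,N\}$, and let $K_1,\dots,K_N\ge0$ be tame. One can construct a network in which every $p_v$ has a limit, with signals $x_1,\dots,x_N$ at a common, arbitrarily high level, such that $|x_i|\le K_i+2L$ and
$$(Yx)_i+\beta_i-\mathbf 1[i\in\mathcal E]\,e^{x_i}=e^{x_i-K_i}-e^{-x_i-K_i}+\tilde O(\delta).\tag{2}$$

The matrix $Y$ is arbitrary, and the right-hand side of (2) is negligible when $|x_i|$ is well below $K_i$.

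By an *exponential polynomial* we mean a rational polynomial in $y$ and in exponentials of rational affine forms of $y$.

**Lemma 5.** Let $\theta,\Phi_1,\dots,\Phi_n$ be exponential polynomials. Suppose that $\Phi$ maps $[0,1]^n$ into $(0,1)^n$ and is $1/2$-Lipschitz there in the sup norm. Let $y^\star$ be its fixed point. One can construct a network in which every $p_v$ has a limit, with a signal at an arbitrarily high level equal to $\theta(y^\star)+O(L^{-2})$.

## 5 Convergence Rates

### 5.1 Zero-sum Matrix Games

**Theorem 1.** In every zero-sum matrix game, the logit equilibrium is within $O(\ln\lambda/\lambda)$ of the maximum-entropy NE, with a constant that depends on the game. In some $2\times2$ game, the distance is $(2+o(1))\ln\lambda/\lambda$.

The method of Cen et al. [2021] comes within $1/\lambda$ of the logit equilibrium in $O(\lambda\ln\lambda)$ iterations. Hence, in a fixed game, $T$ iterations suffice to come within $O(\ln^2T/T)$ of the LQE.

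### 5.2 Sequential Games

**Theorem 2.** For every $k\ge1$, there is a convergent two-player zero-sum EFG with $O(k)$ nodes and $O(\log(2k))$-bit rational data whose LQE $b^\star$ satisfies
$$\|b-b^\star\|=\frac{1+o(1)}{\ln_k\lambda}\qquad\text{uniformly over }b\in Q(\lambda).$$
Moreover, $\|b-b^\star\|\ge1/6$ whenever $C\ln(2k)\le\lambda\le\mathrm{tow}(k)$, for an absolute constant $C$.

The same network shows that Theorem 1 needs the zero-sum assumption.

**Corollary 1.** For every $k$, some convergent general-sum bimatrix game has rate $\Theta(1/\ln_k\lambda)$.

The number of logarithms in Theorem 2 has the right order.

**Theorem 3.** Let $b^\star$ be an LQE of any EFG, and let $m=\sum_I(n_I-1)$. There is $c>0$ such that $\mathrm{dist}(b^\star,Q(\lambda))\le(\ln_{m+1}\lambda)^{-c}$ for all large $\lambda$.

### 5.3 Regularized and Perturbed Games

One might blame Theorem 2 on the fact that agent logit equilibria are not defined by a convex-concave problem. The regularized-perturbed game is strongly convex-concave, yet it shows the same slowdown.

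**Theorem 4.** For every $k\ge1$, there are a two-player zero-sum EFG, an EFPE $b^\star$ and an integer $d$ such that, as $\epsilon\to0$,
$$\|b_{\lambda,\epsilon}-b^\star\|=\Theta\!\left(\frac1{\ln_k(1/\epsilon)}\right)\qquad\text{uniformly over }\lambda\ge\epsilon^{-d}.$$

## 6 Computability of the Limit

Slow convergence leaves open the possibility of finding the LQE without following the equilibria. Our main theorem determines the difficulty of doing so.

**Theorem 5.**

(i) With an oracle for $\mathrm{Th}(\mathbb R_{\exp})$, one can approximate some LQE of any EFG with rational data to any given accuracy.

(ii) $\mathrm{Th}(\mathbb R_{\exp})$ is decidable with any oracle that approximates, within $1/5$, the LQE of every convergent two-player zero-sum EFG with rational data.

Thus an algorithm for this approximation task exists if and only if Tarski's problem has a positive answer.

The construction also identifies the numbers that can be selected. They include transcendental numbers such as $1/e$ and the solution of $x=e^{-x}$.

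**Corollary 2.** A number in $(0,1)$ is an action probability in the LQE of some convergent two-player zero-sum EFG with rational data if and only if it is definable without parameters in $\mathbb R_{\exp}$.

The games used for Theorem 5(ii) and Corollary 2 have perfect recall. However, they may be exponentially large, and they need not be timeable in the sense of Jakobsen et al. [2016]. Plain networks give timeable games of polynomial size. This covers Theorem 2 and the next result, which includes the sign problem for arithmetic circuits and the zero test for real exp-log constants [Richardson, 1997].

**Corollary 3.** Let $\theta$ be given by a well-defined straight-line program over $\mathbb Q$ with operations $+,-,\times,\div,\exp,\ln$. In polynomial time, one can construct a convergent two-player zero-sum EFG with a marked action whose limit probability is $0$, $1/2$ or $1$ according as $\theta<0$, $\theta=0$ or $\theta>0$.

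## Appendix Index

Appendices A, B and C contain the proofs for Sections 4, 5 and 6, respectively.

## A Proofs omitted from Section 4

### Proof of Lemma 1

*The game.* Let $n$ be the number of nodes. Player 1 owns the nodes of odd level and player 2 owns the others. Chance draws a *match* between two nodes with different owners, with probability proportional to the weight of the match. Each player learns only its own node.

The players simultaneously decide whether to enter. Entering with node $v$ costs $Fh(v)$, paid to the opponent. Play continues only if both enter. All histories at which the owner of $v$ then picks its bit $z_v$ form one infoset. There are three kinds of matches.

- Each pair $\{u,v\}$ with $c_{vu}\ne0$ has one match of weight $1/(2n)$. Both nodes pick bits, and the owner of $v$ receives $2n\,c_{vu}(z_v-\pi_v)(z_u-\pi_u)$ from the opponent. If also $c_{uv}\ne0$, antisymmetry makes the two descriptions agree.
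- Each $t_{vu}\ne0$ has a match of weight $2|t_{vu}|$. Node $u$ picks its bit. With probability $\frac12+\frac12\mathrm{sgn}(t_{vu})(z_u-\frac12)$, chance lets $v$ pick its bit, and otherwise the game ends. Nothing further is paid.
- Each $v$ has a match with a new dummy node of level $\rho(v)$, which only decides on entry. Node $v$ picks its bit, and nothing further is paid. The weight is
$$1-\frac{|\{u:c_{vu}\ne0\}|}{2n}-\sum_u(|t_{vu}|+2|t_{uv}|)>0.$$

The game is zero-sum and has perfect recall. Let $P$ bound the absolute payments in the first kind of match, and put $F=P+1$.

*Entry.* The gain from entering with $v$ is at most $-Fh(v)+P\le-1$. So every entry probability $m_v$ is at most $e^{-\lambda}$. The gain is therefore $-Fh(v)+O(Pe^{-\lambda})$, which gives
$$m_v=e^{-\lambda Fh(v)}\big(1+O(P\lambda e^{-\lambda})\big).$$

*Bits.* Consider the histories in the infoset of $v$. Divide their unnormalized probabilities by $m_ve^{-\lambda F\rho(v)}$. A partner of level $\rho(v)$ then contributes a factor $1+O(P\lambda e^{-\lambda})$. Any other partner $u$ has $c_{uv}\ne0=c_{vu}$. Hence $h(u)>\rho(v)$, and $u$ contributes a factor $O(e^{-\lambda})$.

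Up to these errors, the infoset has total weight $1+\sum_ut_{vu}(p_u-\frac12)$, and the weighted gain of "1" over "0" is $\sum_uc_{vu}(p_u-\pi_u)$. The log-odds of "1" against one copy of "0" are $\ell_v+\ln M_v$. Definition 1 now gives (1) with
$$|e_v|\le\mathrm{poly}(n,P)\,\lambda^2e^{-\lambda}.$$
This is at most $\lambda^{-7/4}$ once $\lambda\ge C\ln(2+nP)$, for an absolute constant $C$. ∎

### Proof of Lemma 2

Fix the errors $e_a,e_r$ of a log gate. Its output solves $G(w_a)=s$, where
$$G(w)=\lambda\sigma(w+e_r)+\sigma^{-1}\big(\tfrac12+w/\lambda\big)-e_a$$
is strictly increasing. For $-3L\le w\le-L/2$,
$$G(w)=\lambda e^w(1+O(\delta))+4w/\lambda+O(\lambda^{-7/4}).\tag{3}$$

In case (a) we have $L/\lambda=O(s\delta)$. Hence $G(\ln s-L\pm C\delta)=s\,(e^{\pm C\delta}+O(\delta))$. For a large absolute $C$, these two values lie on opposite sides of $s$.

In case (b) we have $\lambda e^{-\omega}=4\omega/\lambda$ and $\omega\sim2L$. Hence
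$$G(-\omega\pm C\delta)=\frac{4\omega}{\lambda}\Big(e^{\pm C\delta}-1\pm\frac{C\delta}{\omega}+O(\delta)\Big),$$
and these values lie on opposite sides of $0$.

Part (c) follows from $\sigma(x)=e^x(1+O(e^x))$. ∎

### Proof of Lemma 3

We first list gates $g_1,\dots,g_m$, each reading a linear combination of earlier outputs. Gate $g_1$ is a log gate with $s=0$. Gate $g_2$ is a log gate reading $-4$ times the output of $g_1$. By Lemma 2, the output of $g_2$ minus that of $g_1$ is a signal $\hat L=L+O(\delta)$.

We compute $\ln s$ by adding $\hat L$ to the output of a log gate on $s$. We compute $e^s$ by an exp gate on $s-\hat L$. Tameness and induction show that Lemma 2 applies to each gate and that all errors are $\tilde O(\delta)$. The same estimates give $p_v=\pi_v+O(\delta)$.

To assign levels, put a copy of $g_q$ on every level $i$ with $q<i\le m+2$, reading the copies on level $i-1$. Levels $m+1$ and $m+2$ then contain all gates. Set $i_0=m+2$. On level $j$, put a copy of every gate, reading whichever of these two levels has parity opposite to $j$. The estimates hold for each copy. ∎

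### Proof of Lemma 4

*Parameters.* Put $t=1/(16N)$. Choose an integer $\Gamma\ge1$ so large that the numbers
$$t_{ik}=\big(Y_{ik}+4\cdot\mathbf 1[i=k]\big)/\Gamma$$
lie in $[-t,t]$. Choose an integer $M$ with $\xi:=\Gamma/(2t\ln^2M)<1/4$. The constant
$$\eta_0=\ln\frac{1+\sqrt{1-4\xi}}{1-\sqrt{1-4\xi}}$$
is tame and satisfies $\sigma'(\eta_0)=\xi$.

*Sources.* Fix a large level $j$. All the following signals use nodes of input level below $j$, so nodes of levels $j$ and $j+1$ may read them without reaction.

Lemma 3 provides, at level $j+1$, signals $\hat L$, $\hat K_i$ and $\eta$ within $\tilde O(\delta)$ of $L$, $K_i$ and $\eta_0$. An exp gate reading a lower-level signal $-2L+\tilde O(\delta)$ provides a level-$j$ signal $\iota=(1+\tilde O(\delta))/\lambda$.

We need $\ln M$ to higher accuracy. Take a log gate with $s=0$, but give its node $r$ center $1/2$ and multiplicity $M$. Then $\ell_a+w_r=e_a$ and $\ell_r=w_a-\ln M+e_r$, so $\ell_a+w_r$ increases with $w_a$. At $w_a=\ln M-e_r\pm\lambda^{-7/4}$, it equals $\pm\lambda^{-3/4}/4+O(1/\lambda)$. Therefore $w_a=\ln M+O(\lambda^{-7/4})$. Let $\mu$ and $\mu'$ be such signals at levels $j$ and $j+1$.

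*Nodes.* For each $i$, create a node $A_i$ with $(h,\rho)=(j+1,j)$, and set $x_i=w_{A_i}$. The other nodes in the table have $(h,\rho)=(j,j+1)$. The node $D_i$, and its term in the input of $A_i$, are present only for $i\in\mathcal E$.

| Node | Center | Multiplicity | Input | Thermal weights |
|---|---|---|---|---|
| $A_i$ | $1/2$ | $M$ | $\mu+\beta_i\iota-w_{D_i}-w_{D_i^+}+w_{D_i^-}$ | $t_{ik}$ on each of $B_k^+,B_k^-$ |
| $B_i^\pm$ | $1/2$ | $M$ | $\mu'\pm\eta$ | $t$ on $A_i$ |
| $D_i$ | $0$ | $1$ | $x_i-2\hat L$ | none |
| $D_i^\pm$ | $0$ | $1$ | $\pm x_i-\hat K_i-2\hat L$ | none |

The payoff weights between $A_i$ and its $D$-nodes are antisymmetric. Each node meets at most $2N+2$ thermal weights, each of size at most $t$. So Definition 2 is satisfied.

*A priori bound.* Suppose $x_i\ge K_i+2L$. Then $w_{D_i^+}\ge\lambda/3$ and $w_{D_i^-}\le1$. The right side of (1) for $A_i$ is negative, while its left side is positive.

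Suppose instead $x_i\le-K_i-2L$. The right side is then at least $\lambda/3-O(1)$, while the left side is at most $2\ln M$. Both cases are impossible, so $|x_i|\le K_i+2L=\tilde O(1)$.

*Linearization.* Equation (1) for $B_i^\pm$ gives
$$\ell_{B_i^\pm}=\pm\eta-(\ln M\pm\eta)\,\frac{tx_i}{\lambda}+O(\lambda^{-7/4}).$$
Both nodes read the same signal $\eta$. Since $\sigma(\eta)+\sigma(-\eta)=1$ and $\sigma'$ is even,
$$p_{B_i^+}+p_{B_i^-}-1=-2t\,\sigma'(\eta)\ln M\,\frac{x_i}{\lambda}+O(\lambda^{-7/4})=-\frac{\Gamma}{\ln M}\,\frac{x_i}{\lambda}+\tilde O(\delta/\lambda).$$
Also $\ell_{A_i}=4x_i/\lambda+\tilde O(\lambda^{-3})$. The left side of (1) for $A_i$ is therefore
$$\ln M+\frac{4x_i-\Gamma\sum_kt_{ik}x_k}{\lambda}+\tilde O(\delta/\lambda)=\ln M-\frac{(Yx)_i}{\lambda}+\tilde O(\delta/\lambda).$$
Comparing it with the input of $A_i$ and multiplying by $\lambda$, we get
$$(Yx)_i+\beta_i-\lambda w_{D_i}=\lambda w_{D_i^+}-\lambda w_{D_i^-}+\tilde O(\delta).\tag{4}$$

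Each term $\lambda w_D$ equals $\lambda^2\sigma(z-2L+\tilde O(\delta))$, where $z$ is $x_i$, $x_i-K_i$ or $-x_i-K_i$. If $x_i\ge0$, the last of these three terms is $O(1)$, and (4) bounds the other two by $\tilde O(1)$. If $x_i\le0$, the first two are $O(1)$, and (4) bounds the last by $\tilde O(1)$. A term of size $\tilde O(1)$ equals $e^z+\tilde O(\delta)$, which proves (2).

Finally, $p_{B_i^\pm}\to\sigma(\pm\eta_0)$, and every other node tends to its center. ∎

### Proof of Lemma 5

We specify a system (2). Call $(Yx)_i+\beta_i$ the *linear part* of the variable $x_i$. Write $\chi_K(x)=e^{x-K}-e^{-x-K}$, an increasing function. Let $s$ be a rational affine function of earlier variables.

*Logarithms.* Add a variable $z$ in $\mathcal E$ with linear part $s$ and $K=L$. Then $e^z+\chi_L(z)=s+\tilde O(\delta)$. If $L^{-C}\le s\le L^C$, monotonicity gives $z=\ln s+\tilde O(\delta)$.

*Exponentials.* Add a variable $z$ in $\mathcal E$ with linear part $q$ and $K=L$. Add a variable $q$ outside $\mathcal E$ with linear part $s-z$ and bound $K_q\ge L$. Then
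$$q=e^z+\chi_L(z)+\tilde O(\delta),\qquad z+\chi_{K_q}(q)=s+\tilde O(\delta).$$
Fix the errors and substitute the first equation into the second. The left side increases with $z$. If $L^{-C}\le e^s=o(K_q)$, the term $\chi_{K_q}(q)$ is $O(\delta)$ throughout $|z-s|\le1$. Hence $z=s+\tilde O(\delta)$ and $q=e^s+\tilde O(\delta)$.

*The system.* Start with variables $u_1,\dots,u_n$ outside $\mathcal E$, each with $K=2\ln L$. Compute $q_i=e^{-u_i}$, using $K_{q_i}=L^4$. All other variables have $K=L$. Compute
$$y_i=\exp(-\ln(1+q_i))=\sigma(u_i),$$
and then $\Phi(y)$ and $\theta(y)$, forming products as in Section 4.2. In this last stage, all intermediate quantities are continuous on $[0,1]^n$ and all arguments of logarithms are positive there.

Close the loop by taking the expression for $\Phi_i(y)-y_i$ as the linear part of $u_i$. Apply Lemma 4.

*Analysis.* The linear part of $u_i$ involves only variables bounded by $3L$. So (2) gives $e^{|u_i|}=O(L^3)$. By induction, every step of the computation is within the ranges stated above. Thus, with $y_i=\sigma(u_i)$,
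$$\Phi_i(y)-y_i=L^{-2}(e^{u_i}-e^{-u_i})+\tilde O(\delta).$$

By compactness, $\Phi$ takes values in $[2\gamma,1-2\gamma]^n$ for some $\gamma>0$. If $y_i>1-\gamma$, the left side is below $-\gamma$ while the right side is at least $-\tilde O(\delta)$, a contradiction. The case $y_i<\gamma$ is symmetric.

So $u$ is bounded and $\|\Phi(y)-y\|=O(L^{-2})$. The contraction property gives $\|y-y^\star\|=O(L^{-2})$. The expression for $\theta(y)$, with its constant term supplied by Lemma 3, is the required signal. ∎

## B Proofs omitted from Section 5

### Proof of Theorem 1

Shift the payoff matrix $U$ so that its value is $0$. Let $X^\star,Y^\star$ be the polytopes of optimal strategies, and let $x^\star$ maximize entropy on $X^\star$. Let $S$ and $R$ be the sets of rows and columns used by some optimal strategy. By complementary slackness, $(Uy')_S=0$ on $Y^\star$ and $(U^\top x')_R=0$ on $X^\star$.

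The logit equilibrium $(x,y)$ has Nash gap $O(1/\lambda)$. The distance to a nonempty polyhedron is at most a constant times the violation of its constraints [Hoffman, 1952]. So there are $x^\circ\in X^\star$ and $y^\circ\in Y^\star$ within $O(1/\lambda)$ of $x$ and $y$.

The vector $v=\lambda(y-y^\circ)$ is bounded, and $v_j=\lambda y_j\ge0$ for $j\notin R$. Since $Uy^\circ\le0$ with equality on $S$, the logit equation gives $\ln x_S=(Uv)_S+c\mathbf 1$ with $c$ bounded. In particular, $x_S$ is bounded away from zero.

Put $B=R\cup\{j:y_j\ge\lambda^{-2}\}$. Then
$$\ln x_S=U_{S,B}\,v_B+c\mathbf 1+O(1/\lambda),\qquad(U^\top x)_B=O(L/\lambda).\tag{5}$$
The second estimate holds on $R$ because $x-x^\circ=O(1/\lambda)$. It extends to $B$ by comparing $y_j$ with a coordinate in $R$, which is bounded away from zero by symmetry.

There are finitely many sets $B$. Fix one that occurs for arbitrarily large $\lambda$, and restrict to those $\lambda$. Let $(\bar x,\bar v,\bar c)$ be an accumulation point of $(x,v,c)$. Then $\bar x\in X^\star$, and (5) gives, for every $x'\in X^\star$,
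$$\langle\ln\bar x_S,\,x'_S-\bar x_S\rangle=\sum_{j\in B\setminus R}\bar v_j(U^\top x')_j\ge0.$$
Hence $\bar x=x^\star$. It follows that $(U^\top x^\star)_B=0$ and that $\ln x^\star_S$ lies in the column space of $[U_{S,B},\mathbf 1]$.

Let $D=\|x_S-x_S^\star\|_2$. The vector $\ln x_S-\ln x^\star_S$ has norm $O(D)$ and is within $O(1/\lambda)$ of that column space. So it equals $U_{S,B}\zeta+c'\mathbf 1+O(1/\lambda)$ with $\|(\zeta,c')\|=O(D+1/\lambda)$. Outside $S$ we have $x_i=O(1/\lambda)$. Using (5) again,
$$D^2\le\langle\ln x_S-\ln x_S^\star,\,x_S-x_S^\star\rangle=O\big((D+1/\lambda)\,L/\lambda\big).$$
Thus $D=O(L/\lambda)$. The argument for $y$ is symmetric.

For tightness, let the row and column players pick bits $z_r$ and $z_a$, with payoff $z_r(z_a-\frac12)$. The logit equations are those of a log gate with $s=0$. By Lemma 2(b), $p_a=\frac12-(2+o(1))L/\lambda$ and $p_r=O(L/\lambda^2)$. ∎

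### Proof of Theorem 2 and Corollary 1

Let $\kappa=\ln(8L)-\ln L=\ln8$. Define $f_0=L$ and $f_{q+1}=\ln(\kappa+f_q)$. Compute $f_k$ as in Lemma 3, and attach an exp gate $o$ with input $-f_k$.

Keep only the gate copies on which $o$ depends. These are one copy for each $f_q$ and at most four auxiliary gates per level. So there are $O(k)$ nodes and $O(k)$ nonzero weights, all bounded integers. Lemma 1 gives a game of the stated size and applies for $\lambda\ge C\ln(2k)$.

The logarithm is $1/2$-Lipschitz on $[2,\infty)$, and $\kappa>2$. Each step therefore halves the previous error and adds $O(\delta)$. With absolute constants,
$$p_o=\sigma(-f_k)+O(\delta)=\frac1{1+\kappa+f_{k-1}}+O(\delta).$$
All other infosets are within $O(\delta)$ of their limits, and $f_{k-1}\sim\ln_k\lambda$. This proves the first claim.

For $i\ge1$ we have $\ln(\kappa+\mathrm{tow}(i)+1)\le\mathrm{tow}(i-1)+1$. If $\lambda\le\mathrm{tow}(k)$, induction gives $f_{k-1}\le2$. Then $p_o\ge1/(3+\ln8)-O(\delta)\ge1/6$ for $C$ large, whereas the limit of $p_o$ is $0$.

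For the corollary, let each player pick bits for all its nodes at once and receive $\sum_vz_v\sum_uc_{vu}(z_u-\pi_u)$, summed over its own nodes $v$. This payoff is additive in the player's own bits. So every logit equilibrium consists of product distributions whose marginals satisfy (1) exactly, and the same estimates apply. ∎

### Proof of Theorem 3

A *Pfaffian chain* of order $r$ is a list of $r$ analytic functions in which each partial derivative of the $i$-th function is a polynomial in the coordinates and the first $i$ functions. We use the following case of the exponential Łojasiewicz inequality [Gabrielov, 2003].

*Let $X$ be a subset of a bounded open polytope, defined by polynomial equations and inequalities in the coordinates and a Pfaffian chain of order $r$ on that polytope. Let $f$ be a polynomial. If $z_0$ is in the closure of $X\cap\{f>0\}$, then for some $q>0$ it is in the closure of $\{z\in X:f(z)\ge1/\exp_r(\|z-z_0\|_2^{-q})\}$, where $\exp_r$ is the $r$-fold exponential.*

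Take as coordinates $m$ free probabilities and $\tau\in(-1,1)$. Fix an action $a_I$ at each infoset. The function $1/\prod_{I,a}b(I,a)$ and the $m$ functions $\ln(b(I,a)/b(I,a_I))$ form a Pfaffian chain of order $m+1$. After clearing denominators, the condition $b\in Q(1/\tau)$ is polynomial in the coordinates and this chain.

Apply the inequality with $f=\tau$ and $z_0=(b^\star,0)$. It gives $\mathrm{dist}(b^\star,Q(\lambda))\le(\ln_{m+1}\lambda)^{-1/q}$ for an unbounded set of $\lambda$. That set is definable in $\mathbb R_{\exp}$, so it contains a ray by Fact 1(b). ∎

### Proof of Theorem 4

In this proof only, put $\Lambda=1/\epsilon$, $L=\ln\Lambda$ and $\delta=\Lambda^{-1/2}$. The function
$$f=\ln(\ln8+\ln_k\Lambda)-\ln(\ln_k\Lambda)=\Theta(1/\ln_k\Lambda)$$
is tame and needs no exponentials, since $\ln8=\ln(8L)-\ln L$. List log gates $g=1,\dots,m$ that compute it, as in Lemma 3. Gate $g$ has nodes $a_g,r_g$ and reads a linear combination $s_g$ of the earlier outputs $\Lambda(p_{a_{g'}}-\frac12)$. Let $s_{m+1}$ be the combination representing $f$, and add a node $o$.

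*Step 1: an entropy program.* Put $h_{a_g}=h_{r_g}=5g$ and $h_o=H:=5(m+1)$. Define the affine functions
$$C_g(p)=\Lambda p_{r_g}+4\big(p_{a_g}-\tfrac12\big)-s_g\quad(g\le m),\qquad C_{m+1}(p)=p_o-s_{m+1}.$$
We seek $p^\circ$ and $\nu$ with
$$C_g(p^\circ)=0,\qquad\epsilon^{h_v}\ell^\circ_v=\sum_g\epsilon^{5g}\nu_g\,\frac{\partial C_g}{\partial p_v}.\tag{6}$$
The second family of equations reads $\ell_{r_g}=\Lambda\nu_g$, $\ell_{a_g}=4\nu_g+\zeta_g$ and $\ell_o=\nu_{m+1}$, where
$$\zeta_g=\sum_{g'>g}\epsilon^{5(g'-g)}\nu_{g'}\,\frac{\partial C_{g'}}{\partial p_{a_g}}.\tag{7}$$

Treat $\zeta\in[-\epsilon^3,\epsilon^3]^m$ as given, and solve the gates in order. Substituting $\ell_{r_g}=\Lambda(\ell_{a_g}-\zeta_g)/4$ turns $C_g=0$ into an equation $G(w)=s_g$ for the output $w$. Here $G$ is continuous and strictly increasing, and it satisfies (3) with $\Lambda$ in place of $\lambda$.

The proofs of Lemmas 2 and 3 therefore give a unique solution, continuous in $\zeta$. It has $p_o=f+\tilde O(\delta)$, all other nodes are within $O(\delta)$ of their centers, and $\nu=O(L)$. The right side of (7) is then $O(L\epsilon^4)$, so it lies in $[-\epsilon^3,\epsilon^3]$. Brouwer's theorem yields a solution of (6) with these estimates.

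*Step 2: the game.* Write $b_v(1)=\epsilon+(1-2\epsilon)p_v$ and $b_v(0)=1-b_v(1)$. The function $(1-2\epsilon)C_g$ is linear in these quantities, and its coefficients are Laurent polynomials in $\epsilon$. So, for a large integer $N$, the function $\epsilon^N(1-2\epsilon)C_g$ is a sum of *terms* $c\,\epsilon^{j+h_v}b_v(z)$, with $c\in\mathbb Q$, integer $j\ge0$ and $z\in\{0,1\}$. Let $n$ be the total number of terms over all $g$.

Chance picks a term uniformly, and neither player observes the other's moves.

- Player 1 learns only $v$. It may continue or stop $h_v$ times in a row. If it never stops, it picks a bit.
- Player 2 learns only $g$ and picks a sign. It then learns the term and may continue or stop $j$ times in a row.

Stopping ends only that player's own moves. If neither player stops and the bit is $z$, player 1 receives $2nc$ times the sign. Each decision to continue costs a fixed fee, paid to the opponent, which exceeds every $2n|c|$.

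Consider the profile that continues with probability $\epsilon$, picks bits according to $p^\circ$, and picks signs uniformly. Stopping is always strictly better than continuing. Player 1 is indifferent between bits, and player 2 is indifferent between signs because $C_g(p^\circ)=0$. So this profile is an NE of the $\epsilon$-perturbed game, and its limit $b^\star$ is an EFPE.

*Step 3: comparison.* In $b_{\lambda,\epsilon}$, each probability of continuing is $\epsilon+e^{-\Omega(\lambda)}$. Hence the fees and regularization terms that follow the two signs agree up to $e^{-\Omega(\lambda)}$. Let $p$ describe the bits, and let $y_g$ be the expected sign at $g$. The softmax conditions give
$$\epsilon^{h_v}\ell_v=\lambda\epsilon^N\sum_gy_g\frac{\partial C_g}{\partial p_v}\pm e^{-\Omega(\lambda)},\qquad\lambda\epsilon^NC_g(p)=-\psi_g(y_g)\pm e^{-\Omega(\lambda)},$$
where
$$\psi_g(y)=\frac{\alpha_g}{2(1-2\epsilon)}\,\mathrm{artanh}\frac{y}{1-2\epsilon}.$$

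Put $y_g^\circ=\epsilon^{5g}\nu_g/(\lambda\epsilon^N)$, so that $|y_g^\circ|\le\epsilon^{-N}/\lambda$. Subtract (6) from the first equation, multiply by $p_v-p_v^\circ$, and sum over $v$. Since $(\sigma^{-1})'\ge4$ and $C_g(p^\circ)=0$,
$$4\epsilon^H\|p-p^\circ\|_2^2+\sum_g(y_g-y_g^\circ)\,\psi_g(y_g)\le e^{-\Omega(\lambda)}.$$

Take $d=N+H+1$. The derivative $\psi_g'$ is bounded below by a positive constant, and $\psi_g(y_g^\circ)=O(|y_g^\circ|)$. So each summand is at least $\Omega((y_g-y_g^\circ)^2)-O(\epsilon^{-2N}\lambda^{-2})$. For $\lambda\ge\epsilon^{-d}$, it follows that $p-p^\circ$ and $y$ are $O(\epsilon)$. Hence $\|b_{\lambda,\epsilon}-b^\star\|=f+\tilde O(\delta)$. ∎

## C Proofs omitted from Section 6

### Proof of Theorem 5

(i) The statement that a given rational vector is within a given distance of some LQE is a first-order sentence about $\mathbb R_{\exp}$. An LQE exists by compactness. Enumerate rational vectors until the oracle accepts one.

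(ii) *A sign test.* Let $\Phi$ and $\theta$ be as in Lemma 5, and put $\theta^\star=\theta(y^\star)$. Let $s=\theta^\star+O(L^{-2})$ be the resulting signal. Using Lemma 3 for the tame terms, attach an exp gate with input $s+\ln L-L$. Its output is $Le^{\theta^\star}+O(1/L)$.

Attach one more exp gate $o$ whose input is this output minus $L$. Then
$$\ell_o=L(e^{\theta^\star}-1)+O(1/L).$$
So $p_o$ tends to $0$, $1/2$ or $1$ according to the sign of $\theta^\star$. All other nodes have limits, so the game of Lemma 1 is convergent. One oracle call therefore decides whether $\theta^\star=0$.

*Existential sentences.* Given $g\in R_n$, enumerate all systems $f\in R_n^n$, rational matrices $W$, rational points $x_0$ and rational numbers $\gamma>0$. For each choice, set
$$\Phi(y)=y-\gamma^{-1}Wf(x_0+\gamma y),\qquad\theta(y)=g(x_0+\gamma y).$$
Consider the conditions that, on $[0,1]^n$, the map $\Phi$ takes values in $(0,1)^n$ and $\|D\Phi\|_\infty<1/2$. These are strict inequalities between computable functions on a compact set. When they hold, interval arithmetic confirms them in finite time.

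Run these checks in parallel, and apply the sign test to every confirmed choice. If some test returns $\theta^\star=0$, then $g$ has a real zero.

Conversely, suppose $g$ has a real zero. Fact 1(c) gives a zero $x^\star$ of $g$ that is a nonsingular zero of some $f$. Take $W$ close to $Df(x^\star)^{-1}$ and $\gamma$ small. Choose $x_0$ so that $y^\star=(x^\star-x_0)/\gamma$ is within $1/10$ of the center of the cube. Then $\|D\Phi\|_\infty<1/2$ and $\Phi(y^\star)=y^\star$, so $\Phi$ maps the cube into $[0.1,0.9]^n$. This choice is eventually confirmed, and it has $\theta^\star=0$.

The true sentences $\exists x\,g(x)=0$ can thus be enumerated with the oracle. By Fact 2, so can $\mathrm{Th}(\mathbb R_{\exp})$. For every sentence, either it or its negation appears in the enumeration, which decides the theory. ∎

### Proof of Corollary 2

The unique LQE of a game with rational data is definable without parameters.

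Conversely, let $p\in(0,1)$ be definable without parameters. By Fact 1(a) and (c), $\sigma^{-1}(p)$ is a coordinate of a nonsingular zero of some $f\in R_n^n$. Choose $\Phi$ as in the previous proof, and let $\theta$ be that coordinate of $x_0+\gamma y$. An exp gate reading the signal of Lemma 5 has limit probability $p$. Lemma 1 gives the game. ∎

### Proof of Corollary 3

Replace each product as in Section 4.2, and each reciprocal by $1/x=x\cdot\exp(-\ln(x\cdot x))$. This gives a program of linear size showing that the constant $\theta$ is tame. So is
$$f=\exp(\theta+\ln L)-L=L(e^\theta-1).$$
Apply Lemma 3 to $f$, and attach an exp gate reading the resulting signal. Its probability is $\sigma(f+o(1))$, which tends to $0$, $1/2$ or $1$ according to the sign of $\theta$. The network is plain, so Lemma 1 produces the game in polynomial time. ∎
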